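# The rank of regularization-free estimates in trace regression with positive semidefinite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In trace regression with a positive semidefinite target, least squares over the positive semidefinite cone can match the error rates of nuclear norm regularization. We ask whether it also returns an estimate of low rank. For an $m\times m$ target of fixed rank $r$ and $n$ noisy Gaussian rank-one measurements, we show that the rank of the estimate is asymptotically $1.4128\ldots(r+2)^{3/5}m^{2/5}$. The formula involves neither $n$ nor the noise level $\sigma$. It already holds for $n=m^{1+\delta}$, where the estimate has far more parameters than there are observations. A trace penalty restores rank $r$ above the threshold $(r+2)\sigma\sqrt{m/n}$, and not below it. We also find the exact error constants: omitting the penalty costs nothing in Frobenius norm, and a factor $1+(r+2)/(\sqrt2\,r)$ in nuclear norm.

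## 1 Introduction

Consider the trace regression model with rank-one measurements

$$y_i=z_i^\top\Sigma^*z_i+\varepsilon_i,\qquad z_i\sim N(0,I_m),\quad \varepsilon_i\sim N(0,\sigma^2),\quad i=1,\dots,n,\tag{1}$$

where all variables are independent and $\Sigma^*\succeq0$ has rank $r$. The model arises in covariance sketching and, for $r=1$, in phase retrieval. A standard estimator is

$$\widehat\Sigma\in\operatorname*{argmin}_{\Sigma\succeq0}\ \frac1{2n}\sum_{i=1}^n(y_i-z_i^\top\Sigma z_i)^2+\lambda\operatorname{tr}\Sigma .\tag{2}$$

Slawski, Li and Hein [1] showed that for suitable designs one may take $\lambda=0$ and still obtain error bounds like those of a tuned penalty. The design (1) is their main example.

The penalty is meant to promote low rank, and an error bound does not say whether the constraint takes over this task too. The rank determines how many components the estimate reports, and how wide a factorization must be to represent it. We show that for $\lambda=0$,

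$$\operatorname{rank}\widehat\Sigma=(1+o(1))\Big(\frac{500}{9\pi^2}\Big)^{1/5}(r+2)^{3/5}\,m^{2/5},\tag{3}$$

however small the noise level $\sigma>0$ is.

**Related work.** Stable recovery without a penalty was proved for $r=1$ in [2, 3], and for general $r$ from $O(rm)$ rank-one measurements in [4]. These results bound the error up to constants. Pataki's bound [5] gives a minimizer of rank at most $\sqrt{2n}$.

McRae [6] bounds the rank of the matrix lasso by $1.1\,r$ under a restricted isometry property and a sufficiently large penalty. He notes that rank-one measurements fall outside his argument, and leaves weaker assumptions as a problem. Precise asymptotics are known for matrix sensing with dense Gaussian measurements [7], and for quadratic networks with $n$ of order $m^2$ and rank of order $m$ [8]. We know of no result that determines the order of the rank in (3).

The exponent $2/5$ comes from truncating a semicircle law near its edge, and that calculation is not ours. Scholten and Blume-Kohout [9] make it in an approximate analysis of state tomography, for infinite sample size and isotropic Fisher information. Hastings [10] predicted the same exponent for vector spin glasses. Esfandiari and Hajiaghayi [11] proved the corresponding law for maximizing an orthogonally invariant linear objective over correlation matrices. They also use weighted nuclear norm balls and clipped measurements, and arrive at the same limiting quadratic problem.

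In [11] the eigenvectors of the objective are independent of the constraints. In (2), the same vectors $z_i$ generate the noise matrix and the quadratic form, and fitting the signal changes the noise matrix. Most of our work goes into these two dependencies. We draw on tridiagonal models [12, 13] and on Bolthausen's conditioning technique [14].

**Outline and contributions of the paper.** Sections 2.1 and 2.2 develop two tools. The second is a Gaussian coupling for the edge eigenvectors of a sample covariance matrix with weights of both signs. Section 2.3 determines the rank and the spurious eigenvalues of (2), with or without a penalty. Section 2.4 gives the error constants, and Section 3 concludes. All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $\|\cdot\|_\infty$ for the maximum norm of a vector. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. Scalar functions act entrywise on $\mathbb R^n$, and $\operatorname{av}(w)=n^{-1}\sum_iw_i$. The matrix $Z$ has rows $z_i^\top$, and

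$$\mathcal X(\Delta)=(z_i^\top\Delta z_i)_{i\le n},\qquad W(w)=\frac1n\sum_iw_iz_iz_i^\top .$$

Limits are in probability as $m\to\infty$, and inequalities between random quantities hold with probability tending to one. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le m^aY$ in this sense for every fixed $a>0$. Such bounds are simultaneous in any free vector or index. The letter $C$ denotes constants independent of $m$.

## 2 Analysis

**Preliminaries.** Write $\Sigma^*=U\Lambda U^\top$, where $U$ has $r$ orthonormal columns, and put

$$\beta=\sqrt{m/n},\qquad\lambda=\gamma\sigma\beta .$$

The following condition is assumed throughout.

**Condition 1.** *The numbers $r\ge0$, $\gamma\ge0$ and $\delta\in(0,1/2]$ are fixed, $\sigma>0$, and $m^{1+\delta}\le n\le m^{1/\delta}$. If $r\geq1$, then $\lambda_r(\Sigma^*)\ge m^\delta\sigma\beta$.*

By scaling, we take $\sigma=1$ in the auxiliary statements and in all proofs. We use the scales

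$$\eta=m^{-\delta/4},\qquad\omega=m^{\delta/100},\qquad\rho'=m^{-9/20}.$$

Thus $\beta\le\eta^2$ and $\beta\|\Lambda^{-1}\|\le\eta^2$. For a fixed symmetric $\Delta$,

$$\mathbf E\,\tfrac1n\|\mathcal X(\Delta)\|^2=\mathcal Q(\Delta):=2\|\Delta\|_F^2+(\operatorname{tr}\Delta)^2 .\tag{4}$$

### 2.1 Uniform approximation of the loss

A few large measurements can prevent (4) from holding uniformly. We therefore pass to a Huber loss, with a threshold so high that the estimator is unaffected.

Let $\rho\in\{1,m^{-2/5}\}$ and $\Omega=\operatorname{diag}(\rho+j/m)_{j\le m}$. For a constant $L$, define

$$\mathcal D_L=\big\{(\Delta,s):\ \Delta=\Delta^\top,\ \ \|\Delta\|_F+|s|\le L,\ \ \|\Omega^{1/2}\Delta\Omega^{1/2}\|_1\le L\sqrt\rho\big\}.$$

Put $h=\omega/(\beta\sqrt\rho)$. Let $H(x)=x^2/2$ for $|x|\le h$, and $H(x)=h|x|-h^2/2$ otherwise. Call $e\in\mathbb R^n$ *negligible* if

$$\sum_{i\in I}|e_i|\le\omega\big(\eta\sqrt{n|I|}+m\sqrt\rho\big)\quad\text{for all }I\subset\{1,\dots,n\}.$$

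**Proposition 1.** *Let $\Xi$ be a standard Gaussian $n\times m$ matrix with rows $x_i^\top$, and let $\Xi_I$ consist of the rows in $I$. Put $q_i=x_i^\top\Delta x_i-\operatorname{tr}\Delta+s$. Uniformly over $\mathcal D_L$, all sets $I$ and all negligible $e$:*

*(a) $\|\Xi_I\Omega^{-1/2}\|\lesssim\sqrt m+\sqrt{|I|/\rho}$ and $\sum_{i\in I}|q_i|\lesssim|I|+\sqrt{m|I|}+m\sqrt\rho$.*

*(b) $\operatorname{av}H(q+e)=\|\Delta\|_F^2+s^2/2+o(1)$.*

Let $\mathbb T=\{U\Phi^\top+\Phi U^\top:\Phi\in\mathbb R^{m\times r}\}$. The separability constant of [1], whose scaling is studied numerically there, is

$$\tau^2(\mathbb T)=\min\big\{\tfrac1n\|\mathcal X(A+B)\|^2:\ A\in\mathbb T,\ B\in\mathbb T^\perp,\ B\succeq0,\ \operatorname{tr}B=1\big\}.$$

**Corollary 1.** *We have $\tau^2(\mathbb T)\to2/(r+2)$. The residual $\widehat w=y-\mathcal X(\widehat\Sigma)$ of every minimizer satisfies $\|\widehat w\|_\infty\lesssim1$.*

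### 2.2 The spectral edge of a weighted design

Suppose that $\|w\|_\infty\lesssim1$ and $\operatorname{av}(w^2)=1+\tilde O(\beta)$. On $[\beta/2,2\beta]$, the map

$$c\mapsto\beta\operatorname{av}\big(w^2(1-cw)^{-2}\big)^{-1/2}$$

is a contraction with constant $\tilde O(\beta)$. Let $c=c(w)$ be its fixed point, and define

$$d(w)=(1-cw)^{-1}\in\mathbb R^n,\qquad E(w)=\beta^2/c+\operatorname{av}(w\,d(w)).$$

Expanding gives

$$c=\beta+\tilde O(\beta^2),\qquad \|d(w)-1\|_\infty\lesssim\beta,\qquad E(w)=\operatorname{av}(w)+2\beta+\tilde O(\beta^2).\tag{5}$$

Differentiating shows that $c$, $d$ and $E-\operatorname{av}$ are $\tilde O(\beta)$-Lipschitz in the maximum norm.

Fix an integer $p\ge0$ and put $m'=m-p$. Let $J_0$ be the $m'\times m'$ matrix whose only nonzero entries are $(J_0)_{j,j+1}=\sqrt{m'-j}$. Define

$$K=2I-(J_0+J_0^\top)/\sqrt m,\qquad\|v\|_K^2=v^\top Kv+\rho'\|v\|^2 .$$

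The eigenvalues of $J_0+J_0^\top$ are the zeros of a Hermite polynomial. Their uniform asymptotics [15] give

$$\#\{j:\lambda_j(K)\le x\}=\frac m{2\pi}\int_{2-x}^2\sqrt{4-s^2}\,ds+O(1),\qquad0\le x\le4.\tag{6}$$

**Proposition 2.** *Let $w$ be deterministic and as above, let $D=\operatorname{diag}d(w)$, and let $Z'$ be a standard Gaussian $n\times m'$ matrix. On an enlarged probability space there are a random orthogonal matrix $O$ and a standard Gaussian matrix $\Xi$ such that $Y=Z'O$ satisfies, uniformly in $v$:*

*(a) $\frac1n(Yv)^\top\operatorname{diag}(w)Yv=E(w)\|v\|^2-\beta\,v^\top Kv+o(\beta)\|v\|_K^2$.*

*(b) $\|Yv-D\Xi v\|\lesssim\sqrt m\,\|v\|_K$ and $\sum_jjv_j^2\le2m\,v^\top Kv$.*

*(c) $|x^\top Yv|\le(1+o(1))\sqrt m\,\|x\|\,\|v\|_K$, uniformly over $x$ in a given deterministic subspace of bounded dimension.*

For $n$ proportional to $m$, the edge eigenvalues of such matrices are studied in [16]. We mainly need part (b). Near the edge, it replaces the design by a Gaussian matrix with rescaled rows, and it confines the eigenvectors to a deterministic ellipsoid. Proposition 1 then applies although the eigenvectors depend on the design.

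Taking $p=0$ and conditioning on $w=\pm\varepsilon$ gives

$$\lambda_0:=\|W(\varepsilon)\|=(2+o(1))\sigma\beta.\tag{7}$$

### 2.3 Rank of the estimator

The following heuristic explains the result and is not used in the proof. Suppose that (4) held without the expectation. Then $\widehat\Sigma$ would be the positive part of $\Sigma^*+\frac12(W(\varepsilon)-\mu I)$, where

$$\mu=\lambda+\operatorname{tr}(\widehat\Sigma-\Sigma^*).$$

Removing most of the noise requires $\mu\approx2\sigma\beta$, and this lowers each signal eigenvalue by $\sigma\beta$. The equation for $\mu$ then forces spurious eigenvalues with total mass $(r+2-\gamma)\sigma\beta$. They come from the edge of a semicircle, where about $m^{2/5}$ are needed to supply that mass.

For $n$ close to $m$, the matrix $W(\varepsilon)$ is too crude an approximation on this scale. We replace $\varepsilon$ by the residual $w$ of an auxiliary fit. For $\nu\ge1$, put

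$$\Theta_\nu=-\nu UU^\top+\Phi_*U^\top+U\Phi_*^\top,\qquad\Phi_*=\frac1{2\beta}(I-UU^\top)W(\varepsilon)U .$$

**Proposition 3.** *Let $\rho=m^{-2/5}$. There are a matrix $\Sigma^0\succeq0$ of rank $r$, vectors $w,d\in\mathbb R^n$ and a number $t$ with the following properties. Here $\mathcal V$ is the range of $\Sigma^0$, $P$ projects onto $\mathcal V^\perp$, $D=\operatorname{diag}d$, and $S=\gamma I-W(w)/\beta$.*

*(a) We have $y=\mathcal X(\Sigma^0)+\beta t\,d^2+w$, with $t=r+2-\gamma+o(1)$, $\|w\|_\infty\lesssim1$ and $\|d-1\|_\infty\lesssim\beta$. Moreover $\|S(I-P)\|\le1/n$ and $\|\Sigma^0-\Sigma^*-\beta\Theta_1\|_1=o(\beta)$.*

*(b) The eigenvalues $s_1\le s_2\le\cdots$ of the compression of $S$ to $\mathcal V^\perp$ satisfy $s_1\ge-\rho'$ and, for each fixed $x>0$,*

$$\#\{j:s_j\le x\rho\}=(1+o(1))\frac{2m}{3\pi}(x\rho)^{3/2}.$$

*(c) After a random orthogonal change of coordinates in $\mathbb R^m$, there is a standard Gaussian matrix $\Xi$ with $\|Z-D\Xi\|\lesssim\sqrt m$. For $v\perp\mathcal V$,*

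$$v^\top\Omega v\le C\,v^\top(S+\rho I)v,\qquad\|(Z-D\Xi)v\|^2\lesssim m\,v^\top(S+\rho I)v .$$

*For unit vectors $v\in\mathcal V$, we have $v^\top\Omega v\le2\rho$, $\|\Xi v\|_\infty\lesssim1$ and $\|(Z-D\Xi)v\|_\infty\lesssim\eta$.*

**Main result of this subsection.** Define

$$t_\gamma=(r+2-\gamma)_+,\qquad k=\Big(\frac{500}{9\pi^2}\Big)^{1/5}t_\gamma^{3/5}m^{2/5}.$$

**Theorem 1.** *Under model (1) and Condition 1, the following holds simultaneously for all minimizers of (2).*

*(i) If $\gamma<r+2$, then $\operatorname{rank}\widehat\Sigma=(1+o(1))k$. For each fixed $x\in(0,1)$,*

$$\lambda_{\lceil xk\rceil}(\widehat\Sigma)=\frac{5t_\gamma\sigma\beta}{2k}\big(1-x^{2/3}+o(1)\big).$$

*(ii) If $\gamma>r+2$, then $\operatorname{rank}\widehat\Sigma=r$ with probability tending to one.*

*Remarks.*

1. When $n\ll m^{7/5}$, a matrix of rank $k$ in (i) has many more than $n$ free parameters. The result therefore covers a range in which $\mathcal X$ is not injective on matrices of the rank of the solution.
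2. By Corollary 1 and (7), the critical penalty is $(1+o(1))\lambda_0/\tau^2(\mathbb T)$. In particular, no fixed multiple of $\lambda_0$ gives the correct rank for every $r$. Under a restricted isometry property, a fixed multiple already bounds the rank by $1.1\,r$ [6].
3. For $\lambda=0$, problem (2) is equivariant under congruence. Hence (3) also holds for $z_i\sim N(0,\Gamma)$ with any nonsingular $\Gamma$, if $\Gamma^{1/2}\Sigma^*\Gamma^{1/2}$ satisfies Condition 1.

### 2.4 Comparison with regularized estimation

**Theorem 2.** *Under the assumptions of Theorem 1, let $\gamma\ne r+2$ and $\nu=\max\{1,\gamma/(r+2)\}$. Then $\Delta=(\widehat\Sigma-\Sigma^*)/(\sigma\beta)$ satisfies*

$$\|\Delta\|_F^2\to r\big(\nu^2+\tfrac12\big),\qquad\|\Delta\|_1\to r\sqrt{1+\nu^2}+t_\gamma,$$

$$\tfrac1n\|\mathcal X(\Delta)\|^2\to r(2\nu^2+1)+(t_\gamma-r\nu)^2 .$$

For $r\ge1$, the limits compare as follows.

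| Loss | No penalty | Infimum over $\gamma$ | Best $\gamma$ |
|---|---|---|---|
| Squared Frobenius norm | $3r/2$ | $3r/2$ | any $\gamma<r+2$ |
| Prediction error | $3r+4$ | $3r$ | $\gamma=2$ |
| Nuclear norm | $(1+\sqrt2)r+2$ | $\sqrt2\,r$ | $\gamma\to r+2$ |

## 3 Conclusion

For Gaussian rank-one measurements, the positive semidefinite constraint attains the Frobenius error of the best trace penalty in the family considered, including the constant. In doing so it produces of order $m^{2/5}$ small spurious eigenvalues, which account for its larger error in nuclear norm. The proof does not cover $n$ proportional to $m$, growing $r$, signal eigenvalues of order $\sigma\beta$, or the critical value $\gamma=r+2$.

## Appendix

### A Proof of Proposition 1

We use the following bound from [17]. For i.i.d. vectors $g_i\sim N(0,\Gamma)$,

$$\mathbf E\Big\|\sum_{i\le N}(g_ig_i^\top-\Gamma)\Big\|\le C\big(\sqrt{N\|\Gamma\|\operatorname{tr}\Gamma}+\operatorname{tr}\Gamma\big).$$

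Take $g_i=\Omega^{-1/2}x_i$, so that $\|\Gamma\|\le1/\rho$ and $\operatorname{tr}\Gamma\le2m\log m$. Fix $I$ and signs $\zeta_i$. Treating the two signs separately and using duality of the nuclear and spectral norms, we get

$$\mathbf E\sup_{\mathcal D_L}\Big|\sum_{i\in I}\zeta_iq_i\Big|\le C\big(\sqrt{m|I|}+m\sqrt\rho\big)\log m+L\Big|\sum_{i\in I}\zeta_i\Big|.\tag{8}$$

The same bound gives $\mathbf E\|\Xi_I\Omega^{-1/2}\|^2\le C(m\log m+|I|/\rho)$ and $\mathbf E\|\Xi_I\|^2\le C(m+|I|)$.

*(a)* Consider the set of matrices $\Xi'$ for which these three quantities are at most six times their bounds. It has Gaussian measure at least $1/2$. By Gaussian isoperimetry [18], except with probability $n^{-3|I|}$, we can write $\Xi_I=\Xi'+M$ with $\Xi'$ in this set and $\|M\|_F^2\le C|I|\log n$.

Adding $M$ changes the signed sum by at most $L(2\|\Xi'\|\|M\|_F+\|M\|_F^2)$. It changes $\|\Xi'\Omega^{-1/2}\|$ by at most $\|M\|_F/\sqrt\rho$. A union bound over sets and signs proves (a).

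*(b)* Let $\phi(x)=\frac12\min(x^2,4\omega^2)$, which is $2\omega$-Lipschitz. Symmetrization, contraction [18] and (8) give

$$\mathbf E\sup_{\mathcal D_L}|\operatorname{av}\phi(q)-\mathbf E\phi(q_1)|\le C\omega\beta\log m\to0 .$$

The fourth moment of $q_1$ is bounded, so $\mathbf E\phi(q_1)=\|\Delta\|_F^2+s^2/2+o(1)$. Adding $e$ changes $\operatorname{av}\phi(q)$ by at most $2\omega^2(\eta+\beta^2)\to0$.

It remains to control the coordinates where $H\neq\phi$. Let $a_1\ge a_2\ge\cdots$ be the ordered values of $|q_i+e_i|$. By (a) and negligibility,

$$a_j\le\omega\big(1+2\eta\sqrt{n/j}+2m\sqrt\rho/j\big).$$

If $a_j>2\omega$, it follows that $a_j\le4\omega\eta\sqrt{n/j}+4\omega m\sqrt\rho/j$. Convexity gives $H(a+b)\le a^2+hb$ for $a,b\ge0$. Hence

$$\frac1n\sum_{j:\,a_j>2\omega}H(a_j)\le C\omega^2(\eta^2+\beta)\log n\to0 .\qquad\square$$

### B Proof of Corollary 1

Let $\Delta=A+B$ with $A\in\mathbb T$, $B\in\mathbb T^\perp$ and $B\succeq0$. Then $\|A\|_1\le\sqrt{2r}\|\Delta\|_F$ and $\|B\|_1=\operatorname{tr}\Delta-\operatorname{tr}A$. Thus $\|\Delta\|_1^2\le C\mathcal Q(\Delta)$.

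Normalize $\mathcal Q(\Delta)=1$, and apply Proposition 1 with $\rho=1$, $\Xi=Z$ and $s=\operatorname{tr}\Delta$. By part (a), setting one coordinate of $q$ to zero is a negligible change. Since $2H(x)\le x^2$, we obtain for all such $\Delta$ and all $i$

$$\frac1n\sum_{j\ne i}(z_j^\top\Delta z_j)^2\ge(1-o(1))\mathcal Q(\Delta)\ge\|\Delta\|_1^2/C .\tag{9}$$

If $\operatorname{tr}B=1$ and $\operatorname{tr}A=-ra$, then $\mathcal Q(\Delta)\ge2ra^2+(1-ra)^2\ge2/(r+2)$. Conversely, the fixed matrix $(I-UU^\top)/(m-r)-UU^\top/(r+2)$ attains this value in the limit, by Chebyshev's inequality. This proves the first claim.

Let $\Sigma^*+\Delta^{(i)}$ minimize (2) with observation $i$ removed, chosen as a function of the other observations. Comparison with $\Sigma^*$ and (9) give

$$\|\Delta^{(i)}\|_1\le C\big(\|\varepsilon\|_\infty\|Z\|^2/n+\lambda\big)\lesssim1 .$$

By independence and Gaussian tail bounds, $|z_i^\top\Delta^{(i)}z_i|\lesssim\|\Delta^{(i)}\|_1$ for all $i$. Adding the optimality inequalities of the full and reduced problems gives $|\widehat w_i|\le|\varepsilon_i-z_i^\top\Delta^{(i)}z_i|\lesssim1$. $\square$

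### C Proof of Proposition 2

We reveal a standard Gaussian $n\times m'$ matrix $Z'$ in steps. Step $j$ is of one of two types, with choices depending only on the past.

* *Right step.* Choose a unit vector $v_j\perp v_1,\dots,v_{j-1}$, and set $\ell_j=0$, $\chi_j=0$.
* *Left step.* Choose a unit vector $\ell_j\perp\ell_1,\dots,\ell_{j-1}$. Reveal the component of $Z'^\top\ell_j$ orthogonal to $v_1,\dots,v_{j-1}$, and write it as $\chi_jv_j$ with $\|v_j\|=1$ and $\chi_j>0$.

In either case, reveal $Z'v_j$ next. Let $\Pi_j$ project onto the span of $\ell_1,\dots,\ell_j$.

**Lemma C.1.** *We can write*

$$Z'v_j=(I-\Pi_j)\xi_j+\chi_j\ell_j,$$

*where $\xi_j\sim N(0,I_n)$ is independent of $\ell_j$, $v_j$ and the earlier steps. In a left step, $\chi_j^2$ is chi-squared with $m'-j+1$ degrees of freedom. After step $j$, the restriction of $Z'$ to $\{v_1,\dots,v_j\}^\perp$ is $I-\Pi_j$ times a standard Gaussian matrix independent of the past.*

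*Proof.* Use induction on $j$. A left step reveals one row and then one column of the remaining Gaussian block, in bases determined by what is already known. A right step reveals one column. The other entries remain independent standard Gaussians. The missing component $\Pi_j\xi_j$ is supplied by independent randomness, and $\xi_j$ is then included in the past. $\square$

**Step 1: the decomposition.** Put $F=D-I=c\operatorname{diag}(w)D$. By the definitions,

$$\operatorname{tr}F^2=m,\qquad\|F\|\lesssim\beta,\qquad cnE(w)=m+\operatorname{tr}F .$$

In particular $\operatorname{rank}F>m$. Start with a right step. In step $j+1$, take for $\ell_{j+1}$ the $j$-th Gram–Schmidt vector of $F\xi_1,F\xi_2,\dots$.

Let $O$ and $\Xi$ have columns $v_j$ and $\xi_j$. Write $F\Xi=QR$ for the QR decomposition, and let $N_+$ be the strictly upper triangular part of $N=Q^\top\Xi$. Lemma C.1 gives

$$Y=\Xi+Q(J-N_+)=D\Xi+Q(J-N_+-R).\tag{10}$$

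Here $J$ has the entries $J_{j,j+1}=\chi_{j+1}$ and zeros elsewhere, so $\|J-J_0\|\lesssim1$.

**Step 2: weighted bounds.** Put $|v|^2=\sum_jjv_j^2$. We claim that

$$\|N_+v\|\lesssim|v|,\qquad\|(R-\sqrt m\,I)v\|\lesssim\beta|v| .\tag{11}$$

By a dyadic splitting of the coordinates, it suffices to bound the first $j$ columns of the two matrices by $\tilde O(\sqrt j)$ and $\tilde O(\beta\sqrt j)$ for every $j$. The first bound holds because the entries of $N_+$ above the diagonal are independent standard Gaussians.

For the second, write the leading $j\times j$ block of $R^\top R=\Xi^\top F^2\Xi$ as $m(I+M)$. Bernstein's inequality and a net of the sphere give

$$m\|M\|\lesssim\sqrt{j\operatorname{tr}F^4}+j\|F\|^2\lesssim\beta\sqrt{mj}.$$

If $\sqrt m(I+T)$ is the corresponding block of $R$, then $T+T^\top=M-T^\top T$. Triangular truncation has norm $O(\log m)$ with respect to the spectral norm [19]. Hence

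$$\|T\|\le C(\|M\|+\|T\|^2)\log m.$$

The same inequality holds along the path $sM$, $0\le s\le1$. Continuity of the Cholesky factor gives $\|T\|\le2C\|M\|\log m$, which proves (11).

Next, expanding the square shows that

$$m\,v^\top Kv=\|(\sqrt m\,I-J_0)v\|^2+\big(m\|v\|^2-\|J_0v\|^2\big).\tag{12}$$

The last bracket equals $mv_1^2+\sum_{j\ge2}(p+j-1)v_j^2\ge|v|^2/2$. Together with (10) and (11), this proves (b).

**Step 3: the quadratic form.** Put $e=Yv-D\Xi v$ and $A=\Xi^\top F\Xi=R^\top N$. Substituting (10) gives the exact identity

$$\begin{aligned}c\,(Yv)^\top\operatorname{diag}(w)Yv={}&v^\top(A-2R^\top N_+)v\\&+\|Jv\|^2-\|(R-J)v\|^2+c\,e^\top\operatorname{diag}(w)e .\end{aligned}\tag{13}$$

The matrix $R^\top(N-N_+)$ is lower triangular, so $R^\top N_+$ and $A$ have the same strictly upper part. The lower part of $R^\top N_+$, including the diagonal, equals that of $(R-\sqrt m\,I)^\top N_+$. Triangular truncation commutes with multiplication by diagonal matrices. Since $A$ is symmetric, (11) therefore gives

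$$v^\top(A-2R^\top N_+)v=\sum_jA_{jj}v_j^2+\tilde O(\beta|v|^2).$$

Also $A_{jj}=\operatorname{tr}F+\tilde O(\sqrt m)$. By (11) and (12),

$$\|Jv\|^2-\|(R-J)v\|^2=m\|v\|^2-m\,v^\top Kv+\tilde O\big(\beta m\|v\|_K^2+\sqrt m\|v\|^2\big).$$

The last term of (13) is $\tilde O(\beta m\|v\|_K^2)$ by (b). Divide by $cn$. Since $m/(cn)=(1+o(1))\beta$ and $m^{-1/2}=m^{-1/20}\rho'$, we obtain (a).

**Step 4: fixed directions.** Integration by parts in (6) gives

$$\operatorname{tr}(K+\rho'I)^{-1}=\frac m{2\pi}\int_{-2}^2\frac{\sqrt{4-s^2}}{2-s+\rho'}\,ds+O(1/\rho')=(1+o(1))m .$$

Moreover $\|(K+\rho'I)^{-1}\|_F\le\sqrt m/\rho'=o(m)$. For fixed $x$, the vector $\Xi^\top Dx$ has law $N(0,\|Dx\|^2I)$. Hence

$$\|(K+\rho'I)^{-1/2}\Xi^\top Dx\|^2=(1+o(1))m\|x\|^2 .$$

By polarization, this is uniform on a subspace of bounded dimension. It gives the bound (c) for $x^\top D\Xi v$.

Finally, $e$ lies in the range of $Q$, and $\|Q^\top x\|=\|R^{-\top}\Xi^\top Fx\|\lesssim\beta\|x\|$. Thus $|x^\top e|\lesssim\beta\sqrt m\|x\|\|v\|_K$, which completes the proof. $\square$

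### D Proof of Proposition 3

**Lemma D.1.** *Suppose that, for every fixed $b$, a random vector $v\in\mathbb R^m$ is within $\tilde O(m^{-b})$ of a vector of polynomials in $(Z,\varepsilon)$ that have bounded degree and are invariant under permutations of the observations. If $\|v\|\lesssim a$ for a deterministic $a\ge m^{-C}$, then $\|Zv\|_\infty\lesssim a$.*

*Proof.* We may assume that $v$ is polynomial. All $L^q$ norms, $1\le q<\infty$, of Gaussian polynomials of bounded degree are equivalent [18]. Since $X=\|Zv\|^2/n\lesssim a^2$, the Paley–Zygmund inequality gives $\mathbf EX\le m^{o(1)}a^2$. By symmetry, $\mathbf E(z_i^\top v)^2=\mathbf EX$. A high moment and a union bound finish the proof. $\square$

**Step 1: the auxiliary fit.** Start from $A_0=0\in\mathbb R^{r\times r}$, $\Phi_0=0\in\mathbb R^{m\times r}$ and $w_0=\varepsilon$. Iterate

$$\begin{aligned}V_l&=U+\Phi_l\Lambda^{-1},&\Sigma_l&=V_l(\Lambda+A_l)V_l^\top,\\w_{l+1}&=y-\mathcal X(\Sigma_l)-\beta t_l\,d(w_l)^2,\quad&M_l&=(W(w_{l+1})-\lambda I)V_l,\\A_{l+1}&=A_l+\tfrac12V_l^\top M_l,&\Phi_{l+1}&=\Phi_l+\tfrac12(I-UU^\top)M_l .\end{aligned}$$

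The scalar $t_l$ is chosen so that

$$\operatorname{av}(w_{l+1})=\lambda-E(w_l)+\operatorname{av}(w_l).\tag{14}$$

The matrices $A_l$ are symmetric, and

$$\Sigma_l-\Sigma^*=V_lA_lV_l^\top+\Phi_lU^\top+U\Phi_l^\top+\Phi_l\Lambda^{-1}\Phi_l^\top .\tag{15}$$

Denote the linear part of (15) by $\Theta^{(l)}=UA_lU^\top+\Phi_lU^\top+U\Phi_l^\top\in\mathbb T$.

We use $\|W(x)\|\le C\|x\|_\infty$ and, uniformly in $\Theta\in\mathbb T$,

$$\big\|W\big(\mathcal X(\Theta)-\operatorname{av}\mathcal X(\Theta)\big)U-2\Theta U\big\|\lesssim\beta\|\Theta\| .\tag{16}$$

To see (16), let $u_a$ be the columns of $U$. Conditioning on $ZU$ and using Bernstein's inequality with a net shows that $Z^\top Z/n$ and the matrices $n^{-1}\sum_i(z_i^\top u_a)(z_i^\top u_b)z_iz_i^\top$ are within $\tilde O(\beta)$ of their expectations. Then use $\mathbf E[(z^\top\Theta z)zz^\top]=2\Theta+(\operatorname{tr}\Theta)I$.

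We show by induction that, for each fixed $l\geq0$,

$$\|M_l\|\lesssim\beta\eta^l,\qquad\|w_{l+1}-w_l\|_\infty\lesssim\beta\min(1,\eta^{l-1}),\qquad|t_l|\lesssim1.\tag{17}$$

For $l=0$, (5) and (14) give $t_0=2-\gamma+\tilde O(\eta)$. Hence

$$M_0=W(\varepsilon)U-2\beta U+\tilde O(\beta\eta),\tag{18}$$

and (17) follows from (7).

Assume (17) up to $l$, and put $\Theta=\Theta^{(l+1)}-\Theta^{(l)}$, so that $\|\Theta\|\lesssim\beta\eta^l$. The only nonpolynomial operations used so far are powers $(1+x)^a$ with $x=\tilde O(\beta)$ and the fixed point $c(w)$. Truncating the binomial series and the fixed point iteration after boundedly many terms gives any polynomial accuracy, and it respects permutations of the observations. By Lemma D.1, the entries of $Z(\Phi_{l+1}-\Phi_l)$ are $\tilde O(\beta\eta^l)$.

It follows that $\|\mathcal X(\Theta)\|_\infty\lesssim\beta\eta^l$. By (15) and $\beta\|\Lambda^{-1}\|\le\eta$,

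$$\|\mathcal X(\Sigma_{l+1}-\Sigma_l)-\mathcal X(\Theta)\|_\infty\lesssim\beta\eta^{l+1}.$$

Between $w_l$ and $w_{l+1}$, the functions $d$ and $E-\operatorname{av}$ change by $\tilde O(\beta^2\eta^{l-1})=\tilde O(\beta\eta^{l+1})$. By (14), $\operatorname{av}(w_{l+2}-w_{l+1})$ has the same bound. Averaging the recursion for $w$ therefore gives $\beta(t_{l+1}-t_l)=-\operatorname{av}\mathcal X(\Theta)+\tilde O(\beta\eta^{l+1})$. Thus, entrywise,

$$w_{l+2}-w_{l+1}=-\mathcal X(\Theta)+\operatorname{av}\mathcal X(\Theta)+\tilde O(\beta\eta^{l+1}).$$

Finally,

$$M_{l+1}=M_l+W(w_{l+2}-w_{l+1})V_{l+1}+(W(w_{l+1})-\lambda I)(V_{l+1}-V_l).$$

By (16), the middle term is $-2\Theta U+\tilde O(\beta\eta^{l+1})$, and $2\Theta U=M_l+\tilde O(\eta\|M_l\|)$. The last term is $\tilde O(\beta\eta^{l+1})$. This closes the induction.

Fix $l$ with $\eta^l\le n^{-2}$, and set

$$\Sigma^0=\Sigma_l,\qquad w=w_{l+1},\qquad d=d(w_l),\qquad t=t_l,\qquad\Theta=\Theta^{(l)} .$$

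Conditioning on $\varepsilon$ and $ZU$ and using the law of large numbers gives

$$\|U^\top W(\varepsilon)U\|\lesssim n^{-1/2},\qquad\Phi_*^\top\Phi_*=\tfrac14I+o(1).\tag{19}$$

By (17)–(19), $\Theta=\beta\Theta_1+o(\beta)$. Entrywise, we also have

$$w=\varepsilon-\mathcal X(\Theta)-\beta t+\tilde O(\beta\eta).\tag{20}$$

By (5) and (14), $\operatorname{av}(w)=(\gamma-2+o(1))\beta$. Averaging (20) therefore gives $t=r+2-\gamma+o(1)$. The other claims in (a) follow from (15) and (17).

Moreover $|E(w)-\lambda|/\beta$ and $\|d-d(w)\|_\infty$ are $\tilde O(n^{-2})$. These errors are absorbed in all the bounds below.

**Step 2: conditioning.** Regard $\varepsilon$ as known, and compute Step 1 through Lemma C.1. First make $r$ right steps with the columns of $U$. Whenever a product $Z^\top x$ is needed, make a left step with the new component of $x$, or with an arbitrary new direction if that component vanishes.

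This takes a fixed number $p$ of steps and determines $w$, $d$ and $\Sigma^0$. Both $\mathcal V$ and the range of $\Theta$ lie in the span of the first $p$ vectors $v_j$.

On the complement of this span, $Z=(I-\Pi_p)Z'$, where $Z'$ is standard Gaussian and independent of the past. Apply Proposition 2 to $Z'$ conditionally on the past. Use all the vectors $v_j$ as coordinates, and let $\Xi$ collect all the $\xi_j$. Each column is independent of the earlier ones, so $\Xi$ is standard Gaussian.

Write $v\perp\mathcal V$ as $v'+v''$, where $v'$ consists of the first $p$ coordinates. Then $v'\perp\mathcal V$. With $\mathsf L=[\ell_1,\dots,\ell_p]$, we have

$$Zv'=\Xi v'+\sqrt m\,\mathsf Lv'+\tilde O(\|v'\|),\qquad Zv''=(I-\Pi_p)Yv'',\tag{21}$$

where the error is measured in Euclidean norm.

**Step 3: the fit creates no outliers.** Define the $p\times p$ matrix

$$T_{ij}=\ell_i^\top\operatorname{diag}(\varepsilon)\xi_j/\sqrt n.$$

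Then $\|T\|\le1+o(1)$. For $j\ge i$, the vector $\xi_j$ is independent of $(\varepsilon,\ell_i)$, so $T_{ij}=o(1)$. Thus $T$ is within $o(1)$ of a strictly triangular matrix, and

$$\|(I-T)^{-1}\|\le p+1 .\tag{22}$$

We estimate the three blocks of $S$. Since $ZU=\Xi U$, (21) shows that replacing $z_i$ by the row $x_i$ of $\Xi$ changes $\mathcal X(\Theta)$ by $\tilde O(\beta\sqrt m)$ in Euclidean norm. The empirical moments of $\varepsilon$ and the first $p$ columns of $\Xi$ are within $\tilde O(n^{-1/2})$ of their means. So (20) gives

$$\frac1n\sum_iw_i(x_i^\top v')^2=-(\operatorname{tr}\Theta+\beta t)\|v'\|^2-2v'^\top\Theta v'+o(\beta)\|v'\|^2 .$$

Since $v'\perp\mathcal V$, we have $\|U^\top v'\|\lesssim\eta\|v'\|$. The right side is therefore $(\gamma-2+o(1))\beta\|v'\|^2$. Together with (21), this yields

$$v'^\top Sv'=2\|v'\|^2-2v'^\top Tv'+o(1)\|v'\|^2 .\tag{23}$$

Next, put $b=\|(I-\Pi_p)\operatorname{diag}(w)Zv'\|/\sqrt n$. Pythagoras' theorem and Proposition 2(c) give

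$$b^2=\|v'\|^2-\|Tv'\|^2+o(1)\|v'\|^2,\qquad|v'^\top Sv''|\le(1+o(1))\,b\,\|v''\|_K .\tag{24}$$

Proposition 2(c) also bounds $\|\Pi_pYv''\|$ and $\|\Pi_p\operatorname{diag}(w)Yv''\|$ by $\tilde O(\sqrt m\|v''\|_K)$. Hence the projection in (21) changes $v''^\top Sv''$ by only $\tilde O(\beta\|v''\|_K^2)$, and Proposition 2(a) gives

$$v''^\top Sv''=v''^\top Kv''+o(1)\|v''\|_K^2 .\tag{25}$$

Combining (23)–(25) and completing two squares, we obtain

$$v^\top Sv+\rho'\|v\|^2\ge\|(I-T)v'\|^2+(\|v''\|_K-b)^2-o(1)\big(\|v'\|^2+\|v''\|_K^2\big).$$

By (22) and $b\le2\|v'\|$, this implies

$$v^\top Sv+\rho'\|v\|^2\ge\big(\|v'\|^2+\|v''\|_K^2\big)/C\qquad(v\perp\mathcal V).\tag{26}$$

**Step 4: conclusion.** Inequality (26) gives $s_1\ge-\rho'$. The counting law in (b) follows from (25), (6) and interlacing.

For $v\perp\mathcal V$, the bounds in (c) follow from (26), (21), Proposition 2(b,c) and $\rho'\le\rho/2$. The bound on $\|Z-D\Xi\|$ follows in the same way, since (21) holds for every $v$.

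A unit vector in $\mathcal V$ is supported on the first $p$ coordinates, which bounds $v^\top\Omega v$ and $\|\Xi v\|_\infty$. It has the form $V_la$ with $\|a\|\le1$. Hence $(Z-\Xi)v=(Z-\Xi)\Phi_l\Lambda^{-1}a$ has entries $\tilde O(\eta)$. $\square$

### E Proof of Theorem 1

We treat both cases together.

* In case (i), take $\rho=m^{-2/5}$, the objects and coordinates of Proposition 3, and $\kappa=P(S+\rho I)P$.
* In case (ii), take $\rho=1$, $\Sigma^0=\Sigma^*$, $w=\varepsilon$, $t=0$, $d=1$, $\Xi=Z$, $S=\gamma I-W(\varepsilon)/\beta$ and $\kappa=P=I-UU^\top$.

In both cases $\kappa\succeq\rho P/2$. Call $\Delta$ *feasible* if $\Sigma^0+\beta\Delta\succeq0$; this implies $P\Delta P\succeq0$. The residual at $\Sigma^0+\beta\Delta$ is $w-\beta u(\Delta)$, where $u(\Delta)=\mathcal X(\Delta)-td^2$. Write $\widehat\Sigma=\Sigma^0+\beta\widehat\Delta$, and define the convex function

$$\Psi(\Delta)=\rho\operatorname{av}H\big(u(\Delta)/\sqrt\rho\big)+\langle S,\Delta\rangle .$$

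**Step 1: optimality.** By Corollary 1, $\|w-\widehat w\|_\infty\le\omega$. So at $\widehat\Delta$ all arguments of $H$ lie in its quadratic range, and

$$\nabla\Psi(\widehat\Delta)=\widehat S:=\gamma I-W(\widehat w)/\beta .$$

The optimality conditions of (2) are $\widehat S\succeq0$ and $\widehat S\widehat\Sigma=0$. By convexity,

$$\Psi(\Delta-a\Pi)\ge\Psi(\widehat\Delta)\tag{27}$$

for every feasible $\Delta$, every real $a$, and every projection $\Pi$ onto a subspace of the range of $\widehat\Sigma$. The matrix $\Delta-a\Pi$ need not be feasible.

**Step 2: quadratic approximation.** Call $\Delta$ *$L$-bounded* if

$$\|\Delta\|_F+|\operatorname{tr}\Delta-t|\le L\sqrt\rho,\qquad\|\kappa^{1/2}\Delta\kappa^{1/2}\|_1\le L\rho .$$

Such matrices have bounded nuclear norm. We claim that, uniformly over them,

$$\Psi(\Delta)=\|\Delta\|_F^2+\tfrac12(\operatorname{tr}\Delta-t)^2+\langle S,\Delta\rangle+o(\rho).\tag{28}$$

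In case (ii) this is Proposition 1(b). In case (i), write $\Delta=A+B$ with $B=P\Delta P$. Diagonalizing $\kappa^{1/2}B\kappa^{1/2}$ gives

$$B=\sum_a\pm v_av_a^\top,\qquad v_a\perp\mathcal V,\qquad\sum_av_a^\top\kappa v_a\le L\rho .$$

The matrix $A$ is a sum of $r$ terms $vb^\top+bv^\top$, with unit $v\in\mathcal V$ and $\|b\|\le L\sqrt\rho$. Proposition 3(c) gives $\|\Omega^{1/2}\Delta\Omega^{1/2}\|_1\le CL\rho$. Hence $(\Delta,\operatorname{tr}\Delta-t)/\sqrt\rho\in\mathcal D_{CL}$.

With $q$ defined from this pair, $u(\Delta)/\sqrt\rho=q+e$, where

$$e_i=(d_i^2-1)q_i+\big(z_i^\top\Delta z_i-d_i^2x_i^\top\Delta x_i\big)/\sqrt\rho .$$

We check that $e$ is negligible. By Proposition 1(a), the first term has absolute sum $\tilde O(\beta\sqrt{n|I|}+m\sqrt\rho)$ over any $I$. For $v\perp\mathcal V$, Propositions 1(a) and 3(c) give

$$\begin{aligned}\sum_{i\in I}\big|(z_i^\top v)^2-d_i^2(x_i^\top v)^2\big|&\le C\|\Xi_Iv\|\,\|(Z-D\Xi)v\|+\|(Z-D\Xi)v\|^2\\&\lesssim\big(m+\sqrt{m|I|/\rho}\big)\,v^\top\kappa v .\end{aligned}$$

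So $B$ contributes $\tilde O(m\sqrt\rho+\sqrt{m|I|})$. By the remaining bounds in Proposition 3(c), the contribution of $A$ has Euclidean norm $\tilde O(\eta\sqrt n)$, and hence absolute sum $\tilde O(\eta\sqrt{n|I|})$. Proposition 1(b) now proves (28).

**Step 3: the approximate minimizer.** In case (i), choose $\theta$ with $\sum_j(\theta-s_j)_+=2t$. Integrating the counting law in Proposition 3(b) gives $2t=(1+o(1))\frac{4m}{15\pi}\theta^{5/2}$. It follows that

$$\theta=(1+o(1))\Big(\frac{15\pi t_\gamma}{2m}\Big)^{2/5}=(1+o(1))\frac{5t_\gamma}k,\qquad s_{\lceil xk\rceil}=(x^{2/3}+o(1))\theta\tag{29}$$

for each fixed $x>0$. In particular, $\theta$ and $1/k$ are of order $\rho$. Taking positive parts of matrices, put

$$\Delta_0=\tfrac12(\theta P-PSP)_+,\qquad G=(PSP-\theta P)_+ .$$

Then $\operatorname{tr}\Delta_0=t$. The gradient of the quadratic in (28) at $\Delta_0$ is $G+\theta P$, up to $O(1/n)$ in spectral norm. If $\Delta_0+\Gamma$ is $L$-bounded, then

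$$\theta|\langle P,\Gamma\rangle|\le\theta\big(|\operatorname{tr}\Gamma|+\sqrt r\|\Gamma\|_F\big)=O(\rho^{3/2}).$$

In case (ii), let $\nu=\gamma/(r+2)>1$ and $V=U+\beta\Phi_*\Lambda^{-1}$. Put

$$\Delta_0=\big(V(\Lambda-\nu\beta I)V^\top-\Sigma^*\big)/\beta,\qquad G=P\big(2\nu I-W(\varepsilon)/\beta\big)P .$$

Then $\|\Delta_0-\Theta_\nu\|_1=o(1)$. By (19) and $\gamma-r\nu=2\nu$, the gradient at $\Delta_0$ is $G+o(1)$ in spectral norm. By (7), $G\succeq(\nu-1)P$.

In both cases $\Delta_0$ is feasible and $C$-bounded, and

$$G=PGP\succeq0,\qquad\langle G,\Delta_0\rangle=o(\rho),\qquad\kappa\preceq G+C\rho P .$$

Uniformly over $L$-bounded matrices $\Delta_0+\Gamma$, we have shown that

$$\Psi(\Delta_0+\Gamma)=\Psi(\Delta_0)+\mathcal E(\Gamma)+o(\rho),\qquad\mathcal E(\Gamma):=\tfrac12\mathcal Q(\Gamma)+\langle G,\Gamma\rangle .\tag{30}$$

**Step 4: localization.** If $\Delta=\Delta_0+\Gamma$ is feasible, then $\langle G,\Gamma\rangle\ge-o(\rho)$. Suppose also that $\mathcal E(\Gamma)\le\rho$. Then $\mathcal Q(\Gamma)$ and $\langle G,\Delta\rangle$ are $O(\rho)$, and $\operatorname{tr}(P\Delta P)=O(1)$. Hence

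$$\|\kappa^{1/2}\Delta\kappa^{1/2}\|_1=\langle\kappa,\Delta\rangle=O(\rho),$$

so $\Delta$ is $C$-bounded.

Put $\widehat\Gamma=\widehat\Delta-\Delta_0$, and fix $\alpha\in(0,1)$. If $\mathcal E(\widehat\Gamma)>\alpha\rho$, then some point of the segment from $\Delta_0$ to $\widehat\Delta$ has $\mathcal E=\alpha\rho$. By (30), the value of $\Psi$ there exceeds $\Psi(\Delta_0)$. This contradicts convexity and (27). Therefore

$$\mathcal Q(\widehat\Gamma)=o(\rho),\qquad\Psi(\widehat\Delta)=\Psi(\Delta_0)+o(\rho).\tag{31}$$

**Step 5: the rank in case (i).** By (31) and the Hoffman–Wielandt inequality, all but $o(k)$ of the ordered eigenvalues of $P\widehat\Delta P$ are within $o(\rho)$ of those of $\Delta_0$. Monotonicity and (29) give

$$\lambda_{\lceil xk\rceil}(P\widehat\Delta P)=\tfrac\theta2\big(1-x^{2/3}+o(1)\big),\qquad0<x<1 .$$

Since $P\widehat\Sigma P=\beta P\widehat\Delta P$, interlacing proves the eigenvalue formula and the bound $\operatorname{rank}\widehat\Sigma\ge(1-o(1))k$.

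It remains to exclude additional, arbitrarily small eigenvalues. Fix $\alpha>0$, put $k'=\lceil(1+\alpha)k\rceil$, and suppose that $\operatorname{rank}\widehat\Sigma\ge k'+r$. Let $\Pi$ project onto a $k'$-dimensional subspace of $\operatorname{range}(\widehat\Sigma)\cap\mathcal V^\perp$. Ky Fan's principle and (29) give

$$g:=\langle G,\Pi\rangle\ge\sum_{j\le k'}(s_j-\theta)_+\ge g_0$$

for a constant $g_0>0$ depending on $\alpha$. For a small constant $b>0$, take

$$\Gamma=\frac{b\rho}g\Big(\frac{k'}t\Delta_0-\Pi\Big).$$

Then $\operatorname{tr}\Gamma=0$, $\langle G,\Gamma\rangle=-b\rho$ and $\|\Gamma\|_F^2\le Cb^2\rho/g_0^2$. Since $\langle\kappa,\Pi\rangle\le g+C$, the matrix $\Delta_0+\Gamma$ is $L$-bounded for a fixed $L$.

For small enough $b$ we have $\mathcal E(\Gamma)\le-b\rho/2$. By (30) and (31), $\Psi(\Delta_0+\Gamma)<\Psi(\widehat\Delta)$. This contradicts (27), because every positive multiple of $\Delta_0$ is feasible.

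**Step 6: the rank in case (ii).** By (31), $\|\widehat\Sigma-\Sigma^*\|=O(\beta)$. Condition 1 then shows that the rank is at least $r$.

If the rank exceeds $r$, the range of $\widehat\Sigma$ contains a unit vector $v$ with $U^\top v=0$. For $b=(\nu-1)/3$,

$$\mathcal E(-b\,vv^\top)\le\tfrac32b^2-b(\nu-1)=-(\nu-1)^2/6 .$$

Again (30) and (31) contradict (27). $\square$

### F Proof of Theorem 2

Let $B=P\widehat\Delta P\succeq0$. The matrix $\widehat\Gamma-P\widehat\Gamma P$ has rank at most $2r$. By (31) and Proposition 3(a), in both cases

$$\|\Delta-\Theta_\nu-B\|_1=o(1),\qquad\|B\|_F=o(1),\qquad\operatorname{tr}B=t_\gamma+o(1).$$

By (19), the nonzero eigenvalues of $\Theta_\nu$ converge to $(-\nu\pm\sqrt{1+\nu^2})/2$, each with multiplicity $r$. This gives the Frobenius limit, and $\operatorname{tr}\Delta\to t_\gamma-r\nu$.

Compressing $B$ to the kernel of $\Theta_\nu$ changes it by a matrix of bounded rank and norm $o(1)$. Hence $\|\Delta\|_1=\|\Theta_\nu\|_1+\operatorname{tr}B+o(1)$, which gives the nuclear norm limit.

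Finally, $\|\mathcal X(\Delta)\|_\infty=\|\varepsilon-\widehat w\|_\infty/\beta\le\omega/\beta$ by Corollary 1. Proposition 1(b), applied in the original coordinates with $\rho=1$, $\Xi=Z$ and $s=\operatorname{tr}\Delta$, gives $\frac1n\|\mathcal X(\Delta)\|^2=\mathcal Q(\Delta)+o(1)$. $\square$
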